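\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,cite,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcounter{rmnum}
\newenvironment{romannum}{\begin{list}{{\upshape (\roman{rmnum})}}{\usecounter{rmnum}
\setlength{\leftmargin}{24pt}\setlength{\itemsep}{2pt}}}{\end{list}}

\providecommand{\qed}{\nobreak\hfill\ensuremath{\square}}
\def\head#1{\medskip\noindent\textit{#1:}\ }
\def\R{\mathbb{R}}
\def\gen{\mathcal{D}}
\def\util{\mathcal{U}}
\def\clZ{\mathcal{Z}}
\def\clA{\mathcal{A}}
\def\clE{\mathcal{E}}
\def\state{\mathsf{X}}
\def\zstate{\mathsf{Z}}
\def\Expect{\mathsf{E}}
\def\Prob{\mathsf{P}}
\def\Cov{\mathrm{Cov}}
\def\Real{\mathrm{Re}\,}
\def\eps{\varepsilon}
\def\jd{j^{\downarrow}}

\title{\LARGE\bf Universal Dynamics in Reversible Mean Field Control\\ with Persistently Varying Inputs}
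\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large population of Markovian agents can be steered by one broadcast signal, to which each agent responds by solving a control problem with relative entropy cost. Bu\v{s}i\'c and Meyn showed that the linearized mean field model is positive real when the nominal agent is reversible. They asked whether the nonlinear model is passive.

This paper shows that, with no bound on the number of states, reversibility and the linearizations together place essentially no restriction on the long-run response to a varying input. There are three conclusions:
\begin{romannum}
\item Prescribe a tolerance, a reversible model, and an unrelated irreducible controlled chain with Lipschitz rates on a fixed graph. There is a finite reversible model whose linearizations match those of the first at every operating point in $[-1,1]$. After a transient, its output matches that of the second, uniformly over inputs in $[-1,1]$ that spend a fixed time in each of three given disjoint compact sets during every window of a fixed length.

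\item Three sets cannot be replaced by two. For inputs with two values, every reversible model is passive about a shifted operating point.

\item For any given gain, a reversible model under proportional feedback can follow, approximately and forever, a prescribed equilibrium-free attractor of an observable Lur'e system with output in $(-1,1)$. This happens although the closed loop has a single equilibrium, which is locally exponentially stable.
\end{romannum}
The models constructed are very large, and their transients are very long.
\end{abstract}

\section{Introduction}

Controllers for large populations are commonly designed from a linearization of the mean field model. An example is demand response \cite{mey15}, where a balancing authority broadcasts a scalar to many loads and measures their total consumption. Each load chooses its transition rates by solving an optimal control problem of the kind introduced by Todorov \cite{tod07}.

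Bu\v{s}i\'c and Meyn \cite{busmey14} found a structural reason for such a linearization to be well behaved. We recall their setting. A \textit{reversible model} is an irreducible generator $\gen$ on a finite set $\state$, reversible with respect to its invariant law $\pi$, together with a utility function $\util\colon\state\to\R$. Let $I_\util$ be the diagonal matrix with entries $\util(x)$. Let $\Lambda_\zeta$ and $v_\zeta>0$ be the Perron eigenvalue and eigenvector of $\gen+\zeta I_\util$. The controlled generator $\gen_\zeta$ has rates
\[
\gen_\zeta(x,x')=\gen(x,x')\,\frac{v_\zeta(x')}{v_\zeta(x)},\qquad x'\ne x ,
\]
and the mean field model with input $\zeta_t$ and output $y_t$ is
\begin{equation}
\frac{d}{dt}\mu_t=\mu_t\gen_{\zeta_t},\qquad y_t=\mu_t(\util).
\label{e:mf}
\end{equation}

Each $\gen_\zeta$ is reversible, with invariant law $\pi_\zeta\propto\pi v_\zeta^2$. Put $\bar y_\zeta=\pi_\zeta(\util)$. The linearization of \eqref{e:mf} at the constant input $\zeta$ has transfer function
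\begin{equation}
G_\zeta(s)=2\int_0^\infty e^{-st}\,\Cov\bigl(\util(X_0),\util(X_t)\bigr)\,dt,\qquad \Real s\ge0,
\label{e:G}
\end{equation}
where $X$ is stationary with generator $\gen_\zeta$. This is derived in \cite[Sec.~III]{busmey14} for $\zeta=0$, and the general case follows on taking $\gen_\zeta$ as the nominal generator. By the spectral theorem, $G_\zeta$ is a nonnegative combination of terms $1/(s+\lambda)$ with $\lambda>0$. In particular it is positive real.

It is asked at the end of \cite{busmey14} whether \eqref{e:mf} is itself passive. Here we consider a broader question: \textit{which input-output behaviors are compatible with reversibility and with a given family of linearizations?} Two definitions are needed for the answer.

A \textit{target} is a function $w$ on a finite set $\zstate$, together with irreducible generators $\{Q_\zeta:|\zeta|\le1\}$ on $\zstate$. Each off-diagonal entry is Lipschitz in $\zeta$, and is either identically zero or strictly positive. The output of the target is
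\[
y^Q_t=\nu_t(w),\qquad \frac{d}{dt}\nu_t=\nu_tQ_{\zeta_t}.
\]
A target need not be reversible, and need not arise from an optimal control problem.

An \textit{excitation class} $\clZ$ is specified by disjoint nonempty compact sets $B_0,B_1,B_2\subset[-1,1]$ and constants $\tau\ge3\theta>0$. It consists of the measurable inputs $\zeta\colon\R_+\to[-1,1]$ such that
\[
\mathrm{Leb}\{s\in[t,t+\tau]:\zeta_s\in B_k\}\ge\theta,\qquad t\ge0,\quad k=0,1,2 .
\]
Every continuous nonconstant periodic input with values in $[-1,1]$ lies in such a class, however slow or small it is. So does a periodic staircase with three levels.

The main result is that the linearizations and the long-run response on $\clZ$ can be prescribed \textit{independently}, up to any tolerance. The former can be those of any reversible model, and the latter that of any target. For instance, a reversible model can have $|G_\zeta|\le\eps$ at all frequencies and all $|\zeta|\le1$, and yet settle to $y_t\approx-\sin t$ under the input $\zeta_t=\sin t$. The passivity question thus has a negative answer. The number three in the definition of $\clZ$ is optimal, since a passivity inequality does hold for inputs with two values.

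Later work on this architecture includes a design with positive real linearizations that does not require reversibility \cite{busmey16}, and second-order expansions for small stationary inputs to a fixed model \cite{chebusmey16}. Both are local in the input. The closest precedent for our construction lies in the theory of stochastic pumps. Raz, Suba\c{s}\i\ and Jarzynski \cite{raz16} show that a periodic protocol of reversible generators can reproduce the time averages of a nonequilibrium steady state, and Stahl, Lake and Khemani \cite{sta26} simulate local many-body dynamics by pumps. In those papers the driving protocol is part of the design. Here the input is an unknown member of $\clZ$, and the rates can depend on it only through the Perron eigenvector of $\gen+\zeta I_\util$. We borrow the idea of pumping from this literature. The device of recording a history and later erasing it comes from Bennett's work on reversible computation \cite{ben82}. The passage to fading memory systems follows Boyd and Chua \cite{boychu85}.

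Sec.~\ref{s:con} constructs the reversible generator and estimates its controlled rates. Sec.~\ref{s:mf} contains the main theorem, the two-level inequality, and the consequences for feedback. Limitations and open questions are collected in Sec.~\ref{s:conc}.

\section{Construction of the reversible generator}
\label{s:con}

The agent will simulate the target and write each move in a record. The records form a tree, and on a tree arbitrary rates can be encoded in a single positive function, which will be close to the Perron eigenvector. Records have finite capacity. They are cleared by a pump with three strokes, where stroke $k$ operates when the input is near $B_k$. Under a constant input the pump stalls, the record fills, and the agent drains to a root state with zero utility. The linearizations therefore see almost nothing but the root.

Fix a target and a class $\clZ$. There are two integer parameters $N$ and $L$, and we set
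\[
M=N^3,\qquad n=N^{12}.
\]
Positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on the target and on $\clZ$. We assume that $N$ exceeds such a constant. All estimates are uniform in $|\zeta|\le1$ and in $L$, which will be chosen last.

It suffices to specify $\util$ and a symmetric irreducible matrix $H$ with nonnegative off-diagonal entries. Indeed, let $\lambda_\zeta,\phi_\zeta$ be the Perron eigenvalue and eigenvector of $H+\zeta I_\util$. Then $\gen=I_{\phi_0}^{-1}[H-\lambda_0I]I_{\phi_0}$ is a reversible generator for which $v_\zeta=\phi_\zeta/\phi_0$. Hence
\begin{equation}
\gen_\zeta(x,x')=H(x,x')\frac{\phi_\zeta(x')}{\phi_\zeta(x)}\quad(x'\ne x),\qquad \pi_\zeta\propto\phi_\zeta^2 .
\label{e:H}
\end{equation}

\subsection{States and edges}

\head{Phases}
Choose a Lipschitz partition of unity $p_0,p_1,p_2$ on $[-1,1]$ with $p_k=1$ on $B_k$. Put $\chi_k=\min\{1,(2p_k-\frac12)_+\}$. Subscripts of $p,\chi,B$ are read modulo $3$. Note that
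\begin{equation}
p_j(\zeta)\ge\tfrac34\quad\Longrightarrow\quad \chi_j(\zeta)=1,\quad \chi_{j-1}(\zeta)=0,\quad p_{j+1}(\zeta)\le\tfrac14 .
\label{e:cut}
\end{equation}
With $\beta(\zeta)=\log(4-\zeta^2)$, define for $j\ge0$ the function of $\zeta$
\begin{equation}
\Phi_j=M\sum_{i=0}^{j-1}\bigl(p_i-\tfrac25\bigr)-j\beta
=-j\bigl(\tfrac{M}{15}+\beta\bigr)+M\sum_{i=0}^{j-1}\bigl(p_i-\tfrac13\bigr).
\label{e:Phi}
\end{equation}
Any three consecutive terms of the last sum cancel.

The \textit{phases} are the integers $n\le j\le J$, where $J=(L+1)n-1$. The successor of $j$ is $j^+=j+1$ for $j<J$, and $J^+=J-2$. In both cases $j^+\equiv j+1$ modulo $3$. Put $\kappa_j=e^{-3M/5}$ for $j<J$, and $\kappa_J=e^{-4M/5}$. Define
\begin{equation}
\alpha_j=\kappa_j\exp(\Phi_{j^+}-\Phi_j)=\exp\bigl(-M(1-p_j)-(j^+-j)\beta\bigr).
\label{e:alpha}
\end{equation}
Then $\alpha_j\le16$ everywhere, $\alpha_j\ge\frac14$ on $B_j$, and $\alpha_j$ is $CM$-Lipschitz.

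Phase $j$ belongs to \textit{block} $b(j)=\lfloor j/n\rfloor\in\{1,\dots,L\}$. We write $\jd=(b(j)-1)n$ and $n_j=j-\jd$, so that $n\le n_j<2n$.

\head{Records}
For a phase $j$ let
\[
a^j_\zeta(z,z')=Q_\zeta(z,z')\quad(z'\ne z),\qquad
a^j_\zeta(z,z)=q-\zeta w(z)+Q_\zeta(z,z)-\alpha_j(\zeta),
\]
where the constant $q\le C$ is large enough that $a^j_\zeta(z,z)\ge1$. Thus
\begin{equation}
\alpha_j(\zeta)+\sum_{z'}a^j_\zeta(z,z')=q-\zeta w(z).
\label{e:total}
\end{equation}
Call $(z,z')$ admissible if $z'=z$ or $Q_\zeta(z,z')>0$. A \textit{record} of phase $j$ and length $m\in\{0,\dots,N\}$ is a list $r=(j;z_0,\dots,z_m)$ whose consecutive pairs are admissible. Put
\[
\ell_\zeta(r)=\sum_{i=1}^m\log a^j_\zeta(z_{i-1},z_i).
\]
This is bounded by $CN$ in absolute value, and is $CNM$-Lipschitz in $\zeta$.

\head{States}
The state space has three parts. On each we define $\util$, the diagonal of $H$, and a trial eigenvector $\psi_\zeta=\exp(\Psi_\zeta)$.
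\begin{romannum}
\item The \textit{root} $o$ has $\util(o)=H(o,o)=\Psi_\zeta(o)=0$.

\item A \textit{pair} is $x=(r^-,r)$, where $r=(j;z_0,\dots,z_m)$ is a record. The entry $r^-$ is either empty, or is a record of length less than $N$ that ends at $z_0$ and whose phase $j^-$ has successor $j$. Set
\[
\Psi_\zeta(x)=\Phi_j(\zeta)+mN+\ell_\zeta(r)+\chi_{j^-}(\zeta)\,\ell_\zeta(r^-),
\]
omitting the last term if $r^-$ is empty. We call $j$ and $m$ the phase and length of $x$. If $m<N$ the state is \textit{working}, with $\util(x)=w(z_m)$ and $H(x,x)=-q$. If $m=N$ it is \textit{full}, with $\util(x)=0$ and $H(x,x)=-1$.

\item A \textit{drain state} is $x=(j,i,k)$, where $j$ is a phase, $0\le i\le n_j$ and $1\le k\le n_j$. Its utility is $+1$ if $k\le i$ and $-1$ otherwise. Set $H(x,x)=-2$ and
\[
\Psi_\zeta(j,i,k)=\Phi_{\jd}(\zeta)-kN-\sum_{l=1}^k\log\bigl(2-\zeta\,\util(j,i,l)\bigr).
\]
\end{romannum}
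A state $x$ of phase $j$ has block $b(x)=b(j)$, and the root alone forms block $0$. Fix $z_*\in\zstate$. The \textit{checkpoints} are $o_0=o$ and $o_b=(\emptyset,(bn;z_*))$ for $1\le b\le L$. They satisfy $\Psi_\zeta(o_b)=\Phi_{bn}(\zeta)$. We identify $(j,i,0)$ with $o_{b(j)-1}$, which is consistent with the formula for $\Psi_\zeta$.

\head{Edges}
There are four kinds of \textit{forward} edge $x\to x'$. Each has a weight $H(x,x')=H(x',x)$, and all other off-diagonal entries of $H$ vanish.
\begin{romannum}
\item A \textit{step} leaves a working state, and appends to $r$ an entry $z'$ with $(z_m,z')$ admissible. Its weight is $e^{-N}$.

\item A \textit{pump} leads from a working state $(r^-,r)$ to $(r,(j^+;z_m))$. Its weight is $\kappa_je^{mN}$.

\item An \textit{entry} leads from a full state $x$ of phase $j$ to $(j,i,n_j)$, for each $0\le i\le n_j$. Its weight is
\[
\Bigl(1-\frac1N\Bigr)\binom{n_j}{i}\,4^{-n_j}e^{n_jN}f_x(\zeta^{i}),
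\qquad
f_x(\zeta):=\exp\bigl(\Psi_\zeta(x)-\Phi_{\jd}(\zeta)+n_j\beta(\zeta)\bigr),
\]
where $\zeta^i$ is the point of $[-1,1]$ nearest to $4i/n_j-2$.

\item A \textit{drain edge} leads from $(j,i,k)$ to $(j,i,k-1)$. Its weight is $e^{-N}$.
\end{romannum}
No two states are joined by more than one of these edges. A jump against the direction of an edge is called \textit{backward}. The words step, pump and entry always refer to forward jumps.

A \textit{descent} is a path that takes steps with $z'=z_m$ until the state is full, then an entry, then drain edges to a checkpoint, and repeats. From any state of block $b$ a descent reaches $o$ in at most $3nb$ jumps. Hence $H$ is irreducible, and \eqref{e:H} defines a reversible model.

\subsection{Controlled rates}

The rest of the paper relies on the following description of $\gen_\zeta$. Let
\[
R_\zeta(x,x')=H(x,x')\psi_\zeta(x')/\psi_\zeta(x),\qquad x'\ne x,
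\]
be the rates obtained from the trial eigenvector. Normalize $\phi_\zeta(o)=1$.

\begin{proposition}
\label{t:rates}
We have $\gen_\zeta(x,x')=(1+O(1/N))R_\zeta(x,x')$ for $x'\neq x$, and $\phi_\zeta(x)\le2^{b(x)}\psi_\zeta(x)$. Moreover, under $\gen_\zeta$:
\begin{romannum}
\item The total rate out of any state is at most $C$, and the total backward rate is at most $e^{-N}$.
\item At a working state of phase $j$ with last entry $z$, the step to $z'$ has rate $(1+O(1/N))a^j_\zeta(z,z')$. If $\zeta\in B_j$, the pump has rate at least $\frac18$.
\item At a full state or a drain state, the total forward rate is at least $\frac12$.
\end{romannum}
\end{proposition}

Two lemmas are required. The first shows that $\psi_\zeta$ nearly solves the eigenvector equation with eigenvalue zero. Write
\[
\bar R(x)=\sum_{x'\ne x}R_\zeta(x,x'),\qquad V(x)=\bar R(x)+H(x,x)+\zeta\,\util(x),
\]
so that $[H+\zeta I_\util]\psi_\zeta=V\psi_\zeta$ pointwise.

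\begin{lemma}
\label{t:trial}
The rates $R_\zeta$ have the following properties.
\begin{romannum}
\item A step has rate $a^j_\zeta(z_m,z')$, and the drain edge out of $x$ has rate $2-\zeta\,\util(x)$.
\item A pump from phase $j$ has rate $\alpha_j(\zeta)$ if $p_j(\zeta)\ge\frac34$. Otherwise both its rate and $\alpha_j(\zeta)$ are at most $e^{-M/5}$.
\item The entry rates out of a full state sum to a number in $[1-2/N,1]$.
\item The total backward rate out of any state is at most $\frac12e^{-N}$.
\end{romannum}
Consequently $-2/N\le V\le e^{-N}$ at full states, and $|V|\le e^{-N}$ elsewhere.
\end{lemma}

\head{Proof of Lemma~\ref{t:trial}}
Part (i) is immediate from the definitions. By \eqref{e:alpha}, the rate of a pump is
\[
\alpha_j\exp\bigl(-(1-\chi_j)\ell_\zeta(r)-\chi_{j^-}\ell_\zeta(r^-)\bigr).
\]
If $p_j\ge\frac34$, the exponent vanishes by \eqref{e:cut}. Otherwise $\alpha_j\le16e^{-M/4}$ and the exponent is $O(N)$. This proves (ii).

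For (iii), let $x$ be full with phase $j$, and put $s=(2+\zeta)/4$. Then
\[
\frac{\psi_\zeta(j,i,n_j)}{\psi_\zeta(x)}
=\frac{\exp(\Phi_{\jd}-\Psi_\zeta(x)-n_jN)}{(2-\zeta)^{i}(2+\zeta)^{n_j-i}}
=\frac{4^{n_j}e^{-n_jN}s^i(1-s)^{n_j-i}}{f_x(\zeta)} .
\]
The entry rates therefore sum to $(1-1/N)\,\Expect[f_x(\zeta^S)]/f_x(\zeta)$, where $S$ is binomial with parameters $n_j$ and $s$. The expectation is a Bernstein polynomial for $f_x$.

By \eqref{e:Phi}, the function $\Phi_j-\Phi_{\jd}+n_j\beta$ is $CM$-Lipschitz. Hence $\log f_x$ is $CN^4$-Lipschitz. Hoeffding's inequality shows that $Y=\sqrt{n_j}\,|S/n_j-s|$ satisfies $\Prob\{Y>y\}\le2e^{-2y^2}$. Since $|\zeta^S-\zeta|\le4Y/N^6$,
\[
\bigl|\Expect[f_x(\zeta^S)]/f_x(\zeta)-1\bigr|\le\Expect\bigl[e^{CY/N^2}-1\bigr]\le1/N ,
\]
which gives (iii).

For (iv) we count the forward edges into a given state. There is at most one step and there are at most $2n^2$ drain edges, each with backward rate at most $Ce^{-2N}$. There are at most $e^{CN}$ pumps and entries. The backward rate of a pump is
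\[
\kappa_j\exp\bigl(\Phi_j-\Phi_{j^+}+O(N^2)\bigr)\le e^{-M/5+CN^2}.
\]
For an entry $x\to x'$ we have $\Psi_\zeta(x)\le\Phi_{\jd}-nM/15+CM$ and $\Psi_\zeta(x')\ge\Phi_{\jd}-2n(N+2)$. Its backward rate is thus
\[
R_\zeta(x,x')\bigl(\psi_\zeta(x)/\psi_\zeta(x')\bigr)^2\le e^{-M}.
\]
Summing gives (iv). The bounds on $V$ follow from (i)--(iv) and \eqref{e:total}.
\qed

\medskip

The ratio $u=\phi_\zeta/\psi_\zeta$ need not be close to one, because errors accumulate over the $L$ blocks. However, the rates involve only its ratios at neighboring states.

\begin{lemma}
\label{t:flat}
If $x$ lies in block $b\ge1$, then $u(x)=(1+O(1/N))\,u(o_{b-1})$.
\end{lemma}

\head{Proof of Lemma~\ref{t:flat}}
The Perron eigenvalue is at least the diagonal entry at $o$, and at most $\max V$ by the Collatz--Wielandt bound. So $0\le\lambda_\zeta\le e^{-N}$. Let $P(x,x')=R_\zeta(x,x')/\bar R(x)$ be the jump chain. For $x\ne o$ we have $\bar R(x)\ge\frac12$, and the eigenvector equation reads
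\begin{equation}
u(x)=\frac{\bar R(x)}{\bar R(x)-V(x)+\lambda_\zeta}\sum_{x'\ne x}P(x,x')u(x').
\label{e:u}
\end{equation}
The prefactor is $1+O(1/N)$ at full states and $1+O(e^{-N})$ at the others.

Call a jump \textit{bad} if it is backward, or is a pump from a phase with $p_j(\zeta)<\frac34$. Each jump from a state other than $o$ is bad with probability at most $2e^{-N}$. Start the chain $P$ at $x$, and stop it when it reaches $o_{b-1}$ or has made a bad jump.

In the absence of bad jumps, \eqref{e:cut} allows at most one pump before the record is full. The chain then drains to $o_{b-1}$, or to $o_b$ if the pump took it into block $b+1$. A single pump from $o_b$ does not leave block $b$, so the next drain ends at $o_{b-1}$. The stopped chain therefore makes at most $5n$ jumps, at most two of them from full states. It ends with a bad jump with probability at most $\eta=10ne^{-N}$, and it always ends within two blocks of $b$.

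Let $u_b=u(o_b)$, and let $\bar u_b$ be the maximum of $u$ on block $b$. Iterating \eqref{e:u} up to the stopping time gives
\begin{equation}
(1-C/N)\,u_{b-1}\le u(x)\le(1+C/N)\,u_{b-1}+2\eta\max_{|b'-b|\le2}\bar u_{b'} .
\label{e:sandwich}
\end{equation}
This proves the lower bound. It also shows that $u_{b-1}\le2u_b$ for all $b\ge1$.

For the upper bound, fix $b$ and let $b^*$ maximize $2^{-|b'-b|}\bar u_{b'}$ over $0\le b'\le L$. If $b^*=0$, then $\bar u_b\le2^{-b}u_0\le u_{b-1}$. Suppose that $b^*\ge1$. Maximality gives $\bar u_{b'}\le4\bar u_{b^*}$ for $|b'-b^*|\le2$. Then \eqref{e:sandwich}, applied to block $b^*$, yields
\[
\bar u_{b^*}\le(1+C/N)\,u_{b^*-1}.
\]
This excludes $b^*>b$, for which maximality would give $\bar u_{b^*}\ge2u_{b^*-1}$. Hence $b^*\le b$, and
\[
\bar u_b\le2^{b^*-b}\bar u_{b^*}\le(1+C/N)\,2^{b^*-b}u_{b^*-1}\le(1+C/N)\,u_{b-1}.
\]
\qed

\head{Proof of Proposition~\ref{t:rates}}
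The blocks of neighboring states differ by at most one. Lemma~\ref{t:flat} applies in particular to the checkpoints, so $u(x')/u(x)=1+O(1/N)$ for neighbors, and $u(x)\le2^{b(x)}$. All of the claims now follow from \eqref{e:H} and Lemma~\ref{t:trial}.
\qed

\section{Mean field model and its nonlinear response}
\label{s:mf}

Along with the target, we now fix a reversible \textit{reference model} $(\gen^\circ,\util^\circ)$. Its equilibrium outputs and transfer functions are denoted $\bar y^\circ_\zeta$ and $G^\circ_\zeta$.

\begin{theorem}
\label{t:main}
For every reference model, target, excitation class $\clZ$ and $\eps>0$, there exist a reversible model and a time $T_0<\infty$ with the following properties.
\begin{romannum}
\item For all $|\zeta|\le1$ and $\Real s\ge0$,
\[
|\bar y_\zeta-\bar y^\circ_\zeta|\le\eps,\qquad |G_\zeta(s)-G^\circ_\zeta(s)|\le\eps .
\]
\item For every input in $\clZ$, and all initial laws $\mu_0$ and $\nu_0$,
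\[
|y_t-y^Q_t|\le\eps,\qquad t\ge T_0 .
\]
\end{romannum}
The utility of this model satisfies $|\util|\le1+\max|w|+2\max|\util^\circ|$.
\end{theorem}

Sec.~\ref{s:lin} treats the linearizations of the model of Sec.~\ref{s:con}. Sec.~\ref{s:resp} treats its response on $\clZ$, and ends with the proof of the theorem. Two consequences are derived in Sec.~\ref{s:cor}.

We first show that the theorem would be false with two sets $B_k$ in place of three.

\begin{proposition}
\label{t:two}
For a reversible model and real numbers $a\ne b$, let $\varpi$ be the probability law proportional to $\pi v_av_b$. Put
\[
\zeta_*=\frac{a+b}2,\qquad y_*=\frac{\Lambda_a-\Lambda_b}{a-b}.
\]
For every measurable input with values in $\{a,b\}$, the relative entropy satisfies
\[
\tfrac12D(\mu_T\|\varpi)-\tfrac12D(\mu_0\|\varpi)\le\int_0^T(\zeta_t-\zeta_*)(y_t-y_*)\,dt .
\]
\end{proposition}

\head{Proof of Proposition~\ref{t:two}}
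By reversibility, $\pi v_b$ is a left eigenvector of $\gen+bI_\util$ with eigenvalue $\Lambda_b$. Since $\gen_a=I_{v_a}^{-1}[\gen+aI_\util-\Lambda_aI]I_{v_a}$, it follows that
\[
\varpi\gen_a\,(x)=(a-b)\,\varpi(x)\,(\util(x)-y_*).
\]
For $t>0$ the density $f=\mu_t/\varpi$ is positive. At almost every time with $\zeta_t=a$, the usual entropy calculation, based on $\log r\le r-1$, gives
\[
\frac d{dt}D(\mu_t\|\varpi)=\mu_t(\gen_a\log f)\le\mu_t\Bigl(\frac{\gen_af}{f}\Bigr)=\varpi(\gen_af)=(a-b)(y_t-y_*).
\]
Here $a-b=2(\zeta_t-\zeta_*)$. The same bound holds when $\zeta_t=b$, because $\varpi$ and $y_*$ are symmetric in $a$ and $b$.
\qed

\medskip

For $\lambda>0$ and a Lipschitz function $g$, the scalar filter
\begin{equation}
\frac d{dt}\xi_t=-\lambda\xi_t+g(\zeta_t)
\label{e:filter}
\end{equation}
is the output of a two-state target. The states have outputs $\pm\bar w$, with $\bar w$ large, and the rate into $\pm\bar w$ is $\frac12(\lambda\pm g(\zeta)/\bar w)$.

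Take $\lambda=1$ and $g(\zeta)=-\zeta$, and apply a square wave that spends equal times at $a$ and $b$. Differentiating $(\xi_t+\zeta_*)^2$ shows that the time average of $(\zeta_t-\zeta_*)\xi_t$ equals that of $-(\xi_t+\zeta_*)^2$, which is strictly negative. By Proposition~\ref{t:two}, the time average of $(\zeta_t-\zeta_*)y_t$ is nonnegative for every reversible model. So this target cannot be approximated on two-level inputs, even if requirement (i) is dropped.

\subsection{Linearization}
\label{s:lin}

\begin{proposition}
\label{t:lin}
The model of Sec.~\ref{s:con} satisfies $|\bar y_\zeta|\le1/N$ and $|G_\zeta(s)|\le1/N$, for all $|\zeta|\le1$, $\Real s\ge0$ and $L\ge1$.
\end{proposition}

\head{Proof of Proposition~\ref{t:lin}}
By \eqref{e:Phi}, $\Phi_j\le-jM/20$ for $j=0$ and for $j\ge n$. Block $b\ge1$ contains at most $e^{CN}$ pairs, each with $\Psi_\zeta\le-bnM/20+CN^2$. It contains at most $4n^3$ drain states, each with $\Psi_\zeta\le-(b-1)nM/20-N$. Since $\sqrt{\pi_\zeta(x)}\le\phi_\zeta(x)\le2^{b(x)}\psi_\zeta(x)$, we obtain
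\begin{equation}
\sum_{x\ne o}\sqrt{b(x)\pi_\zeta(x)}\le Cn^3e^{-N}.
\label{e:mass}
\end{equation}
As $\util(o)=0$ and $|\util|\le C$, this gives the bound on $\bar y_\zeta$.

Let $\clE(f)=\sum\pi_\zeta(x)\gen_\zeta(x,x')(f(x')-f(x))^2$ be the Dirichlet form, where the sum is over forward edges. The spectral theorem applied to \eqref{e:G} gives
\[
|G_\zeta(s)|\le G_\zeta(0)=2\sup_{f\ \text{nonconstant}}\frac{\Cov_{\pi_\zeta}(\util,f)^2}{\clE(f)} .
\]
We bound the supremum by a path argument, as in \cite{diastr91}. Follow a descent from $x$, always using the entry of largest rate. By Proposition~\ref{t:rates}, each of its edges has forward rate at least $1/(4n)$ and backward rate at most $e^{-N}$. Detailed balance shows that $\pi_\zeta$ increases along the path. The Cauchy--Schwarz inequality then gives
\[
|f(x)-f(o)|^2\le12n^2\,b(x)\,\clE(f)/\pi_\zeta(x).
\]
Together with \eqref{e:mass}, this yields
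\[
|\Cov_{\pi_\zeta}(\util,f)|\le C\sum_x\pi_\zeta(x)|f(x)-f(o)|\le Cn^4e^{-N}\sqrt{\clE(f)} .
\]
Thus $G_\zeta(0)\le Cn^8e^{-2N}\le1/N$.
\qed

\subsection{Response to exciting inputs}
\label{s:resp}

Let $X$ be the chain of Sec.~\ref{s:con}, with generator $\gen_{\zeta_t}$ at time $t$, for an input in $\clZ$. The estimates below are uniform over inputs and initial states. Since $\clZ$ is invariant under time shifts, they can be restarted at any deterministic time.

A \textit{fault} is a backward jump, or a step into a full state. From a working state of phase $j$, the chain remains among such states until a pump or a fault occurs. Proposition~\ref{t:rates}(ii) therefore gives, for every working state $x$ and integer $k\ge1$,
\begin{equation}
\Prob\{\text{no pump or fault in }(t,t+k\tau]\mid X_t=x\}\le e^{-k\theta/8}.
\label{e:pump}
\end{equation}

\begin{lemma}
\label{t:fault}
\begin{romannum}
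\item For $t\ge\sqrt N$, the probability that $X_t$ is a working state of length $N-1$ is at most $Ce^{-c\sqrt N}$. A bound of the same form holds for the expected rate of faults at time $t$.
\item For $t\ge2nN$, the probability that $X_t$ is a full state or a drain state is at most $C/N$.
\end{romannum}
\end{lemma}

\head{Proof of Lemma~\ref{t:fault}}
The number of jumps in $(t-\sqrt N,t]$ is dominated by a Poisson variable of mean $C\sqrt N$. It is at least $N-1$ with probability at most $e^{-N/2}$. A backward jump occurs in this window with probability at most $\sqrt Ne^{-N}$.

Suppose that neither event occurs, and that $X_t$ is working with length $N-1$. The only forward edge into a pair of positive length is a step. Tracing the path back, we see that the chain was working throughout the window, with no pump or fault. By \eqref{e:pump} this has probability at most $Ce^{-c\sqrt N}$. A fault is either a backward jump or a step from length $N-1$, so (i) follows.

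The set of full and drain states can be entered only by a fault. By (i), a fault occurs in $(t-nN,t]$ with probability at most $CnNe^{-c\sqrt N}$. In the absence of faults, the chain leaves this set after at most $2n$ forward jumps, which occur at rate at least $\frac12$. By Markov's inequality, it stays in the set for the whole window without a fault with probability at most $4n/(nN)$. This proves (ii).
\qed

\medskip

It remains to show that the chain is rarely at the root. Define the \textit{level} $h$ to be $j$ at working states of phase $j$, $\jd$ at full and drain states of phase $j$, and $0$ at the root. A pump raises the level by one, except that a pump from phase $J$ lowers it by two. A fault changes the level by at most $2n$. Other jumps leave it unchanged.

\begin{lemma}
\label{t:drift}
Let $T=n^2$. If $X_0=x$ with $n^2\le h(x)\le J-n^6$, then $\Expect[h(X_T)-h(x)]\ge1$.
\end{lemma}

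\head{Proof of Lemma~\ref{t:drift}}
Let $K$, $K_{\rm p}$ and $K_{\rm f}$ count the jumps, pumps and faults in $[0,T]$. Then $\Expect[K^2]\le Cn^4$, and Lemma~\ref{t:fault}(i) gives $\Expect[K_{\rm f}]\le C\sqrt N$. A pump from phase $J$ is possible only if $K\ge n^5/2$. Hence
\begin{equation}
h(X_T)-h(x)\ge K_{\rm p}-2nK_{\rm f}-3K\,\mathbb{I}\{K\ge n^5/2\},
\label{e:count}
\end{equation}
and the last term has expectation $O(1/n)$.

A visit to the root before time $T$ requires $2nK_{\rm f}\ge n^2$ or $K\ge n^5/2$. This has probability $O(\sqrt N/n)$. With Lemma~\ref{t:fault}(ii), it follows that $X_t$ is working with probability at least $\frac12$ for $2nN\le t\le T$. Applying \eqref{e:pump} on disjoint windows of length $\tau$ gives
\[
\Expect[K_{\rm p}+K_{\rm f}]\ge\tfrac12(1-e^{-\theta/8})\lfloor(T-2nN)/\tau\rfloor\ge cn^2 .
\]
The right side of \eqref{e:count} thus has expectation at least $cn^2-Cn\sqrt N\ge1$.
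\qed

\medskip

The rate of escape from the root is tiny, but it is bounded below independently of $L$. A long enough stretch of upward drift will overcome it.

\begin{lemma}
\label{t:root}
For each large $N$ there exist $L$ and $T_1\ge2nN$ such that $\Prob\{X_t=o\}\le1/N$ for all $t\ge T_1$, all inputs in $\clZ$ and all initial states.
\end{lemma}

\head{Proof of Lemma~\ref{t:root}}
We use an exponential Lyapunov function in the manner of Hajek \cite{haj82}. The positive numbers $\gamma,\delta,\delta'$ below may depend on $N$, but not on $L$ or on the input.

The increment $\Delta=h(X_T)-h(X_0)$ satisfies $|\Delta|\le2nK$, and $K$ is dominated by a Poisson variable of mean $CT$. For $0<\gamma\le1$,
\[
\Expect[e^{-\gamma\Delta}]\le1-\gamma\Expect[\Delta]+\gamma^2\Expect[\Delta^2e^{|\Delta|}].
\]
Choose $\gamma$ so small that this is at most $2$ from every state, and at most $1-\gamma/2$ from the states covered by Lemma~\ref{t:drift}. Put $W(x)=\exp(-\gamma\max\{h(x),n^2\})$. There are three cases for the initial state $x$.

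If $n^2\le h(x)\le J-n^6$, then $\Expect[W(X_T)]\le(1-\gamma/2)W(x)$.

If $h(x)>J-n^6$, then $\Expect[W(X_T)]\le2e^{-\gamma(J-n^6)}$.

If $h(x)<n^2$, then $b(x)\le n$. Take $L\ge n+3$. Consider a descent from $x$ to $o$, followed by the reversal of a descent from $o_{n+1}$. This path has at most $6n(n+1)$ edges. Along it the rates $R_\zeta$ are positive, continuous in $\zeta$, and independent of $L$. By Proposition~\ref{t:rates}, the chain follows the path and then stays at $o_{n+1}$ until time $T$ with probability at least some $\delta'>0$. Since $W$ is maximal at $x$ and $h(o_{n+1})\ge n^2+1$,
\[
\Expect[W(X_T)]\le\bigl(1-\delta'(1-e^{-\gamma})\bigr)W(x).
\]

Combining the cases, there is $\delta\in(0,1)$ with $\Expect[W(X_{t+T})]\le(1-\delta)\Expect[W(X_t)]+2e^{-\gamma(J-n^6)}$ for all $t$. Consequently
\[
\Prob\{X_t=o\}\le e^{\gamma n^2}\Expect[W(X_t)]\le(1-\delta)^{\lfloor t/T\rfloor}+2\delta^{-1}e^{-\gamma(J-n^6-n^2)} .
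\]
The right side is at most $1/N$ once $L$ and $t$ are large.
\qed

\head{Proof of Theorem~\ref{t:main}}
Suppose first that $\util^\circ=0$. Take the model of Sec.~\ref{s:con}, with $L$ from Lemma~\ref{t:root}. Its utility is bounded by $\max\{1,\max|w|\}$, and Proposition~\ref{t:lin} gives (i) when $N\ge1/\eps$.

Let $z(x)$ be the last entry of the current record if $x$ is working, and $z_*$ otherwise. Call $x$ \textit{regular} if it is working with length less than $N-1$. By Lemmas~\ref{t:fault} and~\ref{t:root}, $X_t$ is regular with probability $1-O(1/N)$ for $t\ge T_1$.

A pump does not change $z(x)$. So Proposition~\ref{t:rates} gives, for any $f\colon\zstate\to[-1,1]$,
\[
\gen_\zeta(f\circ z)\,(x)-Q_\zeta f\,(z(x))=
\begin{cases}O(1/N)&\text{if $x$ is regular,}\\ O(1)&\text{otherwise.}\end{cases}
\]
Hence, for $t\ge T_1$, the law $\hat\nu_t$ of $z(X_t)$ satisfies
\[
\frac d{dt}\hat\nu_t=\hat\nu_tQ_{\zeta_t}+e_t,\qquad \|e_t\|_1\le C/N,\qquad |y_t-\hat\nu_t(w)|\le C/N,
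\]
where the entries of $e_t$ sum to zero.

The target is irreducible, and its nonzero rates lie between two positive constants. Its transition probabilities over a unit time are therefore bounded below, uniformly in the input. So its evolution contracts vectors of zero sum at a uniform exponential rate. Variation of constants gives
\[
\|\hat\nu_t-\nu_t\|_1\le Ce^{-c(t-T_1)}+C/N,\qquad t\ge T_1 .
\]
Choosing $N$ large, and then $T_0$, proves (ii).

For a general reference model, note that $\{\gen^\circ_\zeta\}$ with output $\util^\circ$ is itself a target. Run it independently alongside $Q$, and give the pair the output $w-\util^\circ$. Apply the case just proved to this new target, and call the resulting model $(\gen',\util')$. Now form the reversible model
\[
\gen=\gen'\otimes I+I\otimes\gen^\circ,\qquad \util(x',x^\circ)=\util'(x')+\util^\circ(x^\circ).
\]
Its Perron eigenvector is $v'_\zeta\otimes v^\circ_\zeta$, so $\gen_\zeta=\gen'_\zeta\otimes I+I\otimes\gen^\circ_\zeta$. The two marginals of $\mu_t$ evolve separately, and outputs and transfer functions add. This gives (i). For (ii), start the simulated copy of the reference model from the second marginal of $\mu_0$. Then $y_t=y'_t+y^\circ_t$, and $|y'_t-(y^Q_t-y^\circ_t)|\le\eps$ for $t\ge T_0$.
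\qed

\subsection{Fading memory and feedback}
\label{s:cor}

Say that a signal is of \textit{type} $(\rho,\sigma,\tau)$ if it takes values in $[-1,1]$, is $\rho$-Lipschitz, and has oscillation at least $\sigma>0$ on every interval of length $\tau$. Such signals are exciting, with a margin. Indeed, put $d=\sigma/7$ and
\begin{equation}
B_k=[-1,1]\cap\bigcup_{i\in\mathbb Z}\,[(6i+2k)d,\,(6i+2k+1)d],\qquad \theta=\frac{d}{3\rho}.
\label{e:bands}
\end{equation}
In each window the signal crosses a whole interval of each $B_k$, and spends time at least $\theta$ in its middle third. So every measurable $[-1,1]$-valued input within $d/3$ of such a signal lies in this class $\clZ$.

Following \cite{boychu85}, a \textit{fading memory functional} is a real function $F$ on the $\rho$-Lipschitz maps $(-\infty,0]\to[-1,1]$ that is continuous for locally uniform convergence.

\begin{corollary}
\label{t:fading}
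Fix a reference model, a type $(\rho,\sigma,\tau)$, a fading memory functional $F$, and $\eps>0$. There exist a reversible model satisfying Theorem~\ref{t:main}(i), and $T_0<\infty$, such that
\[
|y_t-F(\zeta_{t+\,\cdot})|\le\eps,\qquad t\ge T_0,
\]
for every $\mu_0$ and every input $\zeta\colon\R\to[-1,1]$ of that type.
\end{corollary}

\head{Proof of Corollary~\ref{t:fading}}
The domain of $F$ is compact. The functionals $\int_0^\infty e^{-\lambda s}\zeta_{-s}\,ds$, $\lambda>0$, are continuous on it and separate points. By the Stone--Weierstrass theorem, $F$ is within $\eps/3$ of a polynomial in finitely many of them. Each is the output of a filter \eqref{e:filter}, up to a transient that vanishes uniformly. Sums and products of outputs of targets are obtained by running independent copies. So the polynomial is the output of a target, up to such a transient. Apply Theorem~\ref{t:main} with the class \eqref{e:bands} and tolerance $\eps/3$.
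\qed

\medskip

For example, take $F(\zeta)=-k\zeta_0$ with $k>0$ arbitrary, and $\zeta_t=\sin t$. The time average of $\zeta_t(y_t-\bar y_0)$ is then at most $-k/2+\eps$. Thus the shortage of passivity, and the gain, are unbounded among reversible models that satisfy Theorem~\ref{t:main}(i) for one fixed reference model and tolerance.

The last result concerns the proportional controller
\begin{equation}
\zeta_t=-k(y_t-\bar y_0),\qquad k>0 .
\label{e:P}
\end{equation}
For \textit{every} reversible model, $\pi$ is the only equilibrium of the closed loop, because $\frac{d}{d\zeta}\bar y_\zeta=G_\zeta(0)\ge0$. It is locally exponentially stable, because the open loop is stable on the simplex and $1+kG_0(s)\ne0$ for $\Real s\ge0$. We compare the global behavior with that of a Lur'e system
\begin{equation}
\frac d{dt}\xi=A\xi+g(\xi^1),
\label{e:lure}
\end{equation}
where $\xi$ is a vector with first coordinate $\xi^1$, the vector-valued function $g$ is Lipschitz, and $A$ is observable from $\xi^1$.

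\begin{corollary}
\label{t:loop}
Let $\clA$ be a nonempty, compact, invariant and asymptotically stable set for \eqref{e:lure}. Suppose that it contains no equilibrium, and that $|\xi^1|<1$ on $\clA$. For every reference model, $k>0$ and $\eps>0$, there is a reversible model satisfying Theorem~\ref{t:main}(i) with the following property. For each initial law in a nonempty open subset of the simplex, the closed-loop input \eqref{e:P} does not converge, and there is a curve $\xi_t$ such that for all $t\ge0$,
\[
\mathrm{dist}(\xi_t,\clA)\le\eps,\qquad
\Bigl|\frac d{dt}\xi_t-A\xi_t-g(\xi^1_t)\Bigr|\le\eps,\qquad
|\zeta_t-\xi^1_t|\le\eps .
\]
\end{corollary}

A rescaled van der Pol oscillator in Li\'enard form, with $\clA$ its limit cycle and the nonlinearity truncated away from the cycle, satisfies the assumptions.

\head{Proof of Corollary~\ref{t:loop}}
A term linear in $\xi^1$ can be moved between $A$ and $g$. By observability we may therefore assume that $A$ has distinct negative eigenvalues. The driven system $\frac d{dt}\xi=A\xi+g(\zeta_t)$ then splits into filters \eqref{e:filter}. So there is a target with output $y^Q_t=\bar y^\circ_0-\xi^1_t/k$ that can be started at a point of $\clA$.

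There exist $\sigma,\tau>0$ such that $\xi^1$ has oscillation at least $2\sigma$ on $[0,\tau]$ along every orbit in $\clA$. Otherwise compactness would give an orbit in $\clA$ with $\xi^1$ constant, and this would converge to an equilibrium in $\clA$.

Consider solutions of $\frac d{dt}\xi=A\xi+g(\xi^1+e_t)$ that start in $\clA$, with $|e_t|\le\eps_1$. They remain in any prescribed neighborhood of $\clA$ if $\eps_1$ is small. To see this, take a small $\delta>0$ and a time $t_1$ at which the unperturbed flow maps the $\delta$-neighborhood of $\clA$ into the $\delta/2$-neighborhood. Then apply Gronwall's inequality on successive intervals of length $t_1$.

A second application of Gronwall's inequality shows that, for small $\eps_1$, the signal $\xi^1$ is of type $(\rho,\sigma,\tau)$ for a fixed $\rho$. Reduce $\eps_1$ so that $|\xi^1|+\eps_1<1$ and $\eps_1\le\sigma/21$, and so that the three bounds of the corollary hold with $\zeta=\xi^1+e$. Every such input $\zeta$ lies in the class \eqref{e:bands}.

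Apply Theorem~\ref{t:main} with a tolerance $\eps'<\min\{\eps,\eps_1/(3k)\}$. On $[0,T_0]$, drive the model and the target with the input for which $e=0$, and let $\mu^*$ be the state reached by the model. At time $T_0$ replace $\mu^*$ by any law $\mu$ with $\|\mu-\mu^*\|_1\max|\util|<\eps'$. Since Markov evolution contracts the $\ell_1$ norm, this changes the output under any given input by less than $\eps'$.

Now close the loop \eqref{e:P}, feed the same input to the target, and put $e_t=\zeta_t-\xi^1_t$. This is continuous for $t\ge T_0$. Suppose that $|e|\le\eps_1$ on $[0,t)$ for some $t\ge T_0$. Continuing with $e=0$ extends the input to a member of $\clZ$. By Theorem~\ref{t:main} and causality,
\[
|e_t|\le k|y_t-y^Q_t|+k|\bar y_0-\bar y^\circ_0|\le3k\eps'<\eps_1 .
\]
By continuity, $|e_t|<\eps_1$ for all $t\ge T_0$. The input thus belongs to $\clZ$, and so cannot converge. It remains only to move the time origin to $T_0$.
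\qed

\section{Conclusions}
\label{s:conc}

The positive real property found in \cite{busmey14} has a nonlinear counterpart for inputs with two values. Once the input persistently visits three separated sets, reversible models can approximate the long-run response of any target, whichever reversible model their linearizations on $[-1,1]$ are required to approximate. A guarantee of global stability for this architecture must therefore use more than reversibility and approximate knowledge of these linearizations.

Theorem~\ref{t:main} concerns the class of reversible models as a whole. The model depends on the target, the excitation class and the tolerance, and the number of states and the time $T_0$ produced by the proof are enormous. The theorem does not contradict the good behavior observed for particular load models in \cite{mey15}.

Some delay is unavoidable. If $\util^\circ=0$, requirement (i) gives $\Lambda''_\zeta=G_\zeta(0)\le\eps$ for $|\zeta|\le1$. From $\mu_0=\pi$, the relative entropy of the nominal path law with respect to the controlled one on $[0,t]$ is $\int_0^t(\Lambda_{\zeta_s}-\zeta_s\bar y_0)\,ds\le\eps t/2$. Pinsker's inequality then gives $|y_t-\bar y_0|\le\max|\util|\sqrt{\eps t}$. With bounded utility, a response of order one takes time at least of order $1/\eps$.

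Two questions remain open. How few states suffice for a sustained oscillation under proportional feedback? And is there a useful bound on the shortage of passivity in terms of the number of states and the linearizations?

\begin{thebibliography}{99}

\bibitem{busmey14}
A.~Bu\v{s}i\'c and S.~Meyn, ``Passive dynamics in mean field control,'' arXiv:1402.4618, 2014.

\bibitem{mey15}
S.~Meyn, P.~Barooah, A.~Bu\v{s}i\'c, Y.~Chen, and J.~Ehren, ``Ancillary service to the grid using intelligent deferrable loads,'' \emph{IEEE Trans. Automat. Control}, vol.~60, no.~11, pp.~2847--2862, 2015.

\bibitem{tod07}
E.~Todorov, ``Linearly-solvable Markov decision problems,'' in \emph{Advances in Neural Information Processing Systems 19}, 2007, pp.~1369--1376.

\bibitem{busmey16}
A.~Bu\v{s}i\'c and S.~Meyn, ``Distributed randomized control for demand dispatch,'' arXiv:1603.05966, 2016.

\bibitem{chebusmey16}
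Y.~Chen, A.~Bu\v{s}i\'c, and S.~Meyn, ``Ergodic theory for controlled Markov chains with stationary inputs,'' arXiv:1604.04013, 2016.

\bibitem{raz16}
O.~Raz, Y.~Suba\c{s}\i, and C.~Jarzynski, ``Mimicking nonequilibrium steady states with stochastic pumps,'' arXiv:1509.06323, 2015.

\bibitem{sta26}
C.~Stahl, E.~Lake, and V.~Khemani, ``Brownian ratchets and pumps universally simulate many-body active dynamics,'' arXiv:2607.01231, 2026.

\bibitem{ben82}
C.~H. Bennett, ``The thermodynamics of computation---a review,'' \emph{Internat. J. Theoret. Phys.}, vol.~21, no.~12, pp.~905--940, 1982.

\bibitem{boychu85}
S.~Boyd and L.~O. Chua, ``Fading memory and the problem of approximating nonlinear operators with Volterra series,'' \emph{IEEE Trans. Circuits Syst.}, vol.~32, no.~11, pp.~1150--1161, 1985.

\bibitem{diastr91}
P.~Diaconis and D.~Stroock, ``Geometric bounds for eigenvalues of Markov chains,'' \emph{Ann. Appl. Probab.}, vol.~1, no.~1, pp.~36--61, 1991.

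\bibitem{haj82}
B.~Hajek, ``Hitting-time and occupation-time bounds implied by drift analysis with applications,'' \emph{Adv. Appl. Probab.}, vol.~14, no.~3, pp.~502--525, 1982.

\end{thebibliography}

\end{document}
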